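\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand\abs[1]{\left|#1\right|}
\newcommand\norm[1]{\left\|#1\right\|}
\newcommand\Z{\mathbb{Z}}
\newcommand\vx{\boldsymbol{x}}
\newcommand\vy{\boldsymbol{y}}
\newcommand\ve{\boldsymbol{e}}
\newcommand\vM{\boldsymbol{M}}
\newcommand\vxf{\boldsymbol{x}_{\mathrm f}}
\newcommand\tf{t_{\mathrm f}}
\newcommand\problem{\mathcal{P}}
\newcommand\cK{\mathcal{K}}
\newcommand\cT{\mathcal{T}}
\newcommand\dd{\mathrm{d}}
\newcommand\poly{\mathrm{poly}}

\begin{document}

\title{Time-Optimal Control for Box-Constrained Chains of Integrators of Unbounded Order: NP-Hardness and Fully Polynomial Approximation under Relaxed Bounds}
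\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimum-time motion of a chain of integrators between two arbitrary states, with bounds on the input and on every state, has efficient exact solvers only in low orders. This paper studies the complexity of the problem when the order is part of the input and the data are rational. It is proved that deciding whether any feasible trajectory exists is NP-hard, although there is one axis, there are no obstacles, and the constraints are convex for each duration. Comparing the optimal time with a threshold is NP-hard even for problems known to be feasible, and the feasible durations can form exponentially many components in the order. These obstructions disappear when the bounds may be slightly exceeded. For every feasible problem with finite bounds, the proposed load-search method returns a trajectory that meets both boundary states exactly, takes at most $1+\varepsilon$ times the optimal time, and respects the bounds multiplied by $1+\varepsilon$. Its running time is polynomial in the order, the input length, and $1/\varepsilon$. Unless $\mathrm P=\mathrm{NP}$, $1/\varepsilon$ cannot be replaced by $\log(1/\varepsilon)$.
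\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{hains} of integrators are the standard kinematic model for machine tools, manipulators, and wafer stages. The basic planning task is to connect two given states as fast as possible while position, velocity, acceleration, and higher derivatives stay within given limits. Neither state need be at rest, since motions are replanned online and joined to one another. A long-standing aim is a planner that works in every order, is fast, and succeeds whenever the task is feasible.

Low orders are well understood. Kr\"oger and Wahl \cite{kroger} set up a framework for online trajectory generation. He et al. \cite{he} derived third order switching surfaces for a terminal state at rest. Berscheid and Kr\"oger \cite{ruckig} treated arbitrary third order terminal states without position bounds, and Wang, Hu, and Jin \cite{triple} included all box constraints. When both boundary states are moving, a duration longer than the optimal one can be infeasible. Such \emph{blocked intervals} have to be found in order to synchronize several axes, and at most two occur in the setting of \cite{ruckig}.

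For general order $n$, Ezair et al. \cite{ezair} gave a recursive planner, Rauscher and Sawodny \cite{rauscher} used profiles with $2^n-1$ segments, and Leomanni et al. \cite{leomanni} solved sequences of convex programs. Wang et al. \cite{source}, whose work is the starting point of this paper, described trajectories by switching laws and tangent markers and proposed the manifold-intercept method for all orders. That method can fail for some boundary states, as noted in \cite{triple}. Later studies established chattering from order four on \cite{chatter} and further optimality conditions \cite{statecentric,karamzin}. To our knowledge, it has remained unknown whether a complete planner can run in time polynomial in $n$, even approximately.

Existing lower bounds do not answer this question. Hardness in motion planning is usually produced by obstacles \cite{cannyreif}. Hardness in control is usually produced by the system matrices, by hybrid dynamics, or by the geometry of the control set \cite{blondel,fijalkow}. None of these is available for a chain of integrators, where an instance consists only of two states and a box. On the positive side, Donald et al. \cite{donald} approximated time-optimal motions up to a safety margin, for second order dynamics in fixed dimension.

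Section \ref{sec:hard} gives a negative answer for exact planning, and Section \ref{sec:method} gives a positive answer for planning with slightly relaxed bounds. With the order as part of the input, the contributions are as follows.
\begin{enumerate}
\item Feasibility is NP-hard, and so is comparing the optimal time of a feasible problem with a threshold (Theorem \ref{thm:hard}). Unless $\mathrm P=\mathrm{NP}$, no polynomial-time planner is complete, however slow the trajectories it may return. The difficulty is not caused by chattering, since the feasible instances of the reduction admit controls with $O(n)$ pieces.
\item Along an infinite sequence of orders $n$, there are problems with $2^{\Omega(n)}$ blocked intervals. More generally, the feasible durations can reproduce the solution set of a system of congruence conditions (Theorem \ref{thm:encode}).
\item If all bounds are finite and may be exceeded by a factor $1+\varepsilon$, a trajectory with exact boundary states and nearly optimal duration can be computed in time polynomial in the order, the input length, and $1/\varepsilon$ (Theorem \ref{thm:scheme}). This holds for any number of synchronized axes. By the first result, the dependence on $\varepsilon$ cannot be polylogarithmic unless $\mathrm P=\mathrm{NP}$.
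\end{enumerate}

\section{Problem Formulation}

In the notation of \cite{source}, the problem $\problem=\problem(\vx_0,\vxf;\vM)$ of order $n$ is
\begin{subequations}\label{eq:problem}
\begin{align}
\min\quad&\tf,\\
\mathrm{s.t.}\quad&\dot x_1=u,\quad \dot x_k=x_{k-1},\quad 2\le k\le n,\\
&\vx(0)=\vx_0,\quad \vx(\tf)=\vxf,\\
&\abs{u}\le M_0,\quad\abs{x_k}\le M_k,\quad 1\le k\le n.
\end{align}
\end{subequations}
The control is measurable, all $M_k$ are positive and finite, and both boundary states lie in the box. Let $\cT(\problem)$ be the set of feasible values of $\tf$, and let $\tf^*=\inf\cT(\problem)$. The problem is \emph{feasible} if $\cT(\problem)\ne\varnothing$. A planner is \emph{complete} if it returns a feasible trajectory whenever one exists and reports failure otherwise.

In complexity statements, the $3n+1$ data are rational numbers in binary, of total length $L\ge n$, and running time counts bit operations.

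Let $\Pi_d$ denote the polynomials of degree at most $d$, and let $s_+=\max\{s,0\}$. For $q\in\Pi_{n-1}$, put
\begin{equation}
\langle q,\vx\rangle_t=\sum_{k=1}^n(-1)^{k-1}q^{(k-1)}(t)\,x_k .
\end{equation}
Every trajectory satisfies
\begin{equation}\label{eq:pairing}
\frac{\dd}{\dd t}\langle q,\vx(t)\rangle_t=q(t)u(t).
\end{equation}
If two trajectories $\vx,\bar\vx$ have the same initial state and their controls differ by $v=u-\bar u$, then
\begin{equation}\label{eq:diff}
x_{k+1}(t)-\bar x_{k+1}(t)=\frac1{k!}\int_{s<t}(t-s)^k\,v(s)\,\dd s .
\end{equation}

\section{Feasible Durations and Hardness of the Time-Optimal Control Problem}\label{sec:hard}

The construction works near a reference trajectory. Small shifts of its switching times are the variables. A point where $\abs{x_k}$ is tangent to its bound, called a tangent marker in \cite{source}, imposes a linear inequality on these shifts. The free terminal time contributes one nonconvex square. The result is a quadratic program with one eigenvalue of the wrong sign, a class shown to be NP-hard by Pardalos and Vavasis \cite{pardalos}.

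Their theorem cannot be applied directly, because the coefficients of the inequalities are the powers in \eqref{eq:diff} and cannot be chosen freely. Section \ref{sub:qp} therefore builds a hard program of a special sparse form. Sections \ref{sub:costate}--\ref{sub:data} realize it by a chain of integrators, and Section \ref{sub:results} draws the consequences.

\subsection{Congruence Systems and a Quadratic Program}\label{sub:qp}

\begin{definition}
A \textbf{congruence system} $\Gamma$ consists of an integer $Q\ge2$ and $m\ge1$ pairs $(a,S)$. In each pair, $a$ is a positive integer, and $S\subset\{0,\dots,a\}$ has at least two elements and is invariant under $s\mapsto a-s$. A \textbf{solution} is an integer $X\in[1,Q]$ lying in $S+a\Z$ for every pair. The size $\abs\Gamma$ is $d=\lceil\log_2Q\rceil$ plus the sum of the moduli $a$.
\end{definition}

Introduce $N=1+m(2d+1)$ variables $y_1,\dots,y_N$. After $y_1$, they are listed in one block $\beta_1,\alpha_1,\dots,\beta_d,\alpha_d,\zeta$ for each pair $(a,S)$. In each block, put $\alpha_0=y_1$ and $R_i=2^{d-i}a$, and impose, for $1\le i\le d$,
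\begin{subequations}\label{eq:rows}
\begin{gather}
\beta_i+\alpha_{i-1}\le R_i,\quad \alpha_i+\beta_i\ge0,\quad \alpha_i+\alpha_{i-1}\ge R_i,\label{eq:fold}\\
\zeta+(s+s')\alpha_d\le ss'\ \text{ for consecutive }s<s'\text{ in }S,\label{eq:chord}\\
\min S\le\alpha_d\le\max S.
\end{gather}
\end{subequations}
Also impose $1\le y_1\le Q$ and $\abs{y_j}\le B$ for all $j$, where $B=2^d\max a^2$. Each inequality is called a \emph{row}. Row $\nu$ has the form
\begin{equation}\label{eq:rowform}
e_\nu y_j\le b_\nu\quad\text{or}\quad e_\nu(y_j+c_\nu y_i)\le b_\nu,
\end{equation}
where $e_\nu=\pm1$, $i<j$, and $1\le c_\nu\le2B$.

Let $F(\vy)$ be minus the average, over the blocks, of
\begin{equation}\label{eq:defect}
\sum_{i=1}^d\left[\alpha_i^2-(\alpha_{i-1}-R_i)^2\right]+\left[-\zeta-\alpha_d^2\right].
\end{equation}
The squares telescope, so there are rational $\ell_j$ with
\begin{equation}
F(\vy)=y_1^2+\sum_{j=1}^N\ell_jy_j+\ell_0 .
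\end{equation}
This is a variant of the known description of a parabola by repeated folding \cite{yarotsky,beach}.

\begin{lemma}\label{lem:qp}
Let $\tau=1/(208m(d+1)^3B)$.
\begin{enumerate}
\item If $X$ is a solution of $\Gamma$, some $\vy$ with $y_1=X$ satisfies all rows and $F(\vy)=0$.
\item If $\vy$ violates no row by more than $\tau$ and $F(\vy)\ge-\tau$, then $y_1$ is within $1/4$ of a solution of $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, take $\alpha_i=\abs{\alpha_{i-1}-R_i}$, $\beta_i=R_i-\alpha_{i-1}$, and $\zeta=-\alpha_d^2$. By induction, $0\le\alpha_i\le R_i$ and $\alpha_i\equiv\pm X\pmod a$. Hence $\alpha_d\in S$, all rows hold, and \eqref{eq:defect} vanishes.

For the second claim, put $\eta_i=\alpha_i-\abs{\alpha_{i-1}-R_i}$. By \eqref{eq:fold}, $\eta_i\ge-2\tau$, so the $i$-th bracket in \eqref{eq:defect} is
\[
\eta_i^2+2\eta_i\abs{\alpha_{i-1}-R_i}\ge\eta_i^2-12B\tau .
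\]
Let $\eta_0$ be the distance from $\alpha_d$ to $S$. Choose consecutive $s<s'$ in $S$ with $\alpha_d\in[s,s']$ if possible, and the nearest such pair otherwise, in which case $\eta_0\le\tau$. By \eqref{eq:chord}, the last bracket is at least $(\alpha_d-s)(s'-\alpha_d)-\tau\ge\eta_0^2-12B\tau$.

Summing over the blocks bounds the sum of all $\eta_i^2$ by $13m(d+1)B\tau$. Thus $\abs{\eta_i}\le1/(4(d+1))$. Since $\alpha_{i-1}=R_i\pm(\alpha_i-\eta_i)$, the number $y_1$ is within $1/4$ of $S+a\Z$ in every block. The integer nearest to $y_1$ is a solution.
\end{proof}

From now on, $X$ is an additional real variable, and two \emph{tie rows} $e_\nu(y_1-X)\le b_\nu=0$, $e_\nu=\pm1$, are added. Let $G$ be four times the total number of rows, so that $G\ge8N$. The order of the problem will be
\begin{equation}\label{eq:order}
n=2p+2,\quad p=K+3,\quad K=(2m+10)G .
\end{equation}

Each row will be carried by its own state $x_{k_\nu+1}$, and each variable will have its own scale. The next lemma chooses them so that a state responds only to the variables in its row.

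\begin{lemma}\label{lem:exp}
There are integers $0=H_1<\dots<H_N\le NK$ and distinct integers $k_\nu\equiv3\pmod4$ in $(G,K)$, one for each row, such that $\varphi_\nu(l)=k_\nu l-H_l$ has the following properties.
\begin{enumerate}
\item For a row in $y_j$ alone, $\varphi_\nu(l)>\varphi_\nu(j)$ for all $l<j$.
\item For a row in $y_i,y_j$, $\varphi_\nu(i)>\varphi_\nu(j)$, and $\varphi_\nu(l)>\varphi_\nu(i)$ for all $l<j$, $l\ne i$.
\item For a tie row, $\varphi_\nu(l)>\varphi_\nu(1)$ for $1<l\le N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $j$ primary if $y_j$ is the variable $\beta_1$ or $\alpha_1$ of a block. If $j$ is the $\iota$-th primary index, $1\le\iota\le2m$, put $H_j=(j-1)(\iota+9)G$. If $y_j$ is some $\beta_i$ with $i\ge2$, put $H_j=H_{j-1}+3G$. For the other $j\ge2$, put $H_j=H_{j-1}+9G$.

By induction, $H_l\le(l-1)(\iota+9)G$ when exactly $\iota$ primary indices are at most $l$. So the increments at primary indices are at least $9G$. The only smaller increments equal $3G$, and no two of them are adjacent.

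For a two-variable row with $i=1$, $j$ is the $\iota$-th primary index for some $\iota$, and any $k_\nu\in((\iota+8)G,(\iota+9)G)$ works. For a tie row, any $k_\nu\in(K-G,K)$ works. For a one-variable row, or when $i=j-1>1$, take $k_\nu\in(G,2G)$, which makes $\varphi_\nu$ strictly decreasing.

The remaining rows have $i=j-2>1$. Take $k_\nu\in(4G,5G)$ and use $H_{i+1}-H_i=3G$, $H_j-H_i=12G$, and $H_i-H_l\ge6G(i-l)$ for $l<i$. Each of these ranges contains $G/4$ admissible integers, so the exponents can be distinct.
\end{proof}

\subsection{Switching Function and Reference Control}\label{sub:costate}

Let $\rho$ be the largest power of two with
\begin{equation}\label{eq:rho}
64BN(32p)^p\rho\le\frac{\tau}{100B^2},
\end{equation}
and put $W_j=\rho^{-H_j}$.

A much smaller power of two, $h$, is chosen last. In this section and in the Appendix, $C$ and the constants in $O(\cdot)$ are at most $2^{\poly(\abs\Gamma)}$ and do not depend on $h$. The symbol $o(1)$ means $O(h^{1/p})$. Every smallness requirement on $h$ follows from one of the form $Ch^{1/p}\le1$, so $h=2^{-\poly(\abs\Gamma)}$ suffices. Estimates involving a polynomial $q$ refer to polynomials with coefficients $O(1)$.

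Time is shifted so that trajectories start at $t=-1$. Define
\begin{equation}
z_l=\rho^{p+1-l},\qquad \pi(s)=\prod_{l=1}^p\Big(1-\frac s{z_l}\Big)^2 .
\end{equation}
Write $\pi(-r)=\sum_i\pi_ir^i$, where all $\pi_i\ge1$. With $\cK=\{3,7,\dots,4N-1\}$, define
\begin{equation}\label{eq:psi}
\psi^+(s)=s\pi(s),\qquad\psi(s)=\psi^+(s)+\sum_{k\in\cK}2\pi_{k-1}(-s)_+^k .
\end{equation}
The function $\psi$ plays the role of a switching function whose costate jumps at $N$ tangent markers located at $t=0$. Each of these markers imposes one condition but creates two switches. This leaves $N$ switching times free.

\begin{lemma}\label{lem:zeros}
The function $\psi$ has exactly $2N$ negative zeros $\sigma_j=-r_j$. They satisfy $\frac14\le r_j/\rho^{p-2N+j}\le4$, and
\begin{equation}\label{eq:lower}
\abs{\psi(-r)}\ge r\prod_{j=1}^{2N}\abs{1-r/r_j},\quad r\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
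One has $\psi(-r)=-rf(r)$, where $f$ is $\pi(-r)$ with the signs reversed in degrees $2,6,\dots,4N-2$. So the coefficients of $f$ have $2N$ sign changes.

Let $r=\xi z_l$ with $l\le2N$ and $\xi\in\{\frac14,4\}$, and put $A=\prod_{i<l}(r/z_i)^2$. Expand $\pi(-r)$ into $4^p$ monomials. Four of them contribute $A$, $2\xi A$, and $\xi^2A$ in degrees $2l-2$, $2l-1$, and $2l$. Each of the others is at most $64\rho A$. Up to an error $4^{p+3}\rho$, the value $f(r)/A$ is therefore $1+2\xi-\xi^2$ for odd $l$ and $-1+2\xi+\xi^2$ for even $l$. In both cases, $f$ changes sign on $[z_l/4,4z_l]$.

Multiplying a polynomial by $1-r/r_j$ adds at least one coefficient sign change, as in the usual proof of Descartes' rule. Hence $f(r)/\prod_j(1-r/r_j)$ has no sign change. Its constant term is $1$, which proves \eqref{eq:lower}.
\end{proof}

Put $\sigma_0=0$. Note that $\psi'(0)=1$ and $\psi''=O(1)$ on $[-1,2]$. By \eqref{eq:lower}, there are disjoint intervals $J_0,\dots,J_{2N}\subset(-1,z_1/2)$ of radius $1/C$, centered at the $\sigma_j$, on which $\abs{\psi'}\ge1/C$. On the rest of $[-1,z_1/2]$, $1/\abs\psi=O(1)$.

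The linear part of $F$ is encoded by displacing the first $N$ switches. Define $\bar\sigma_j\in J_j$ by
\begin{equation}\label{eq:detune}
\psi(\bar\sigma_j)=h^3\ell_j/W_j,\quad1\le j\le N,
\end{equation}
and let $\bar\sigma_j=\sigma_j$ for the other $j$. Then $\bar\sigma_j-\sigma_j=O(h^3)$. Let $\bar\psi=\psi-\psi(\bar\sigma_j)$ on each $J_j$, and $\bar\psi=\psi$ elsewhere. The \emph{reference control} on $[-1,2]$ is
\begin{equation}
\bar u=\begin{cases}0,&\text{on }I_l=[z_l-h^5,z_l+h^5],\ 1\le l\le p,\\ \mathrm{sgn}\,\bar\psi,&\text{elsewhere.}\end{cases}
\end{equation}
In particular, $\bar u=1$ at all positive times outside the $I_l$.

\subsection{Tangent Markers as Linear Inequalities}

\begin{definition}
A \textbf{marker} $\nu$ is an inequality for $v=u-\bar u$ of the form
\begin{equation}\label{eq:marker}
\int g_\nu v\le D_\nu,\qquad g_\nu(s)=e_\nu(t_\nu-s)_+^{k_\nu}/Z_\nu ,
\end{equation}
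with $e_\nu=\pm1$ and $Z_\nu>0$.
\end{definition}

For each $k\in\cK$, an \emph{auxiliary marker} has $k_\nu=k$, $t_\nu=0$, $e_\nu=-1$, $Z_\nu=1$, and $D_\nu=h^{15}$. It states that
\begin{equation}\label{eq:U}
U_k\triangleq\int(-s)_+^k\,v(s)\,\dd s\ge-h^{15}.
\end{equation}

Each row $\nu$ gives a marker with its sign $e_\nu$, its exponent $k_\nu$, and
\[
D_\nu=h^{11}(b_\nu+\tau'),\qquad\tau'=\tau/(20B).
\]
The other parameters are as follows.
\begin{enumerate}
\item For a row in $y_j$ alone, $t_\nu=-r_j/2$ and $Z_\nu=W_j(t_\nu+r_j)^{k_\nu}$.
\item For a row in $y_i,y_j$, $Z_\nu$ is given by the same formula, and $t_\nu\in(-r_j,-r_j/2)$ solves
\begin{equation}\label{eq:tune}
W_i(t_\nu+r_i)^{k_\nu}=c_\nu W_j(t_\nu+r_j)^{k_\nu}.
\end{equation}
\item For a tie row, $t_\nu=r_1(h^4/2)^{1/k_\nu}$ and $Z_\nu=r_1^{k_\nu}$.
\end{enumerate}

By Lemma \ref{lem:zeros},
\begin{equation}\label{eq:dom}
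\varphi_\nu(l)>\varphi_\nu(l')\ \Longrightarrow\ W_lr_l^{k_\nu}\le16^p\rho\,W_{l'}r_{l'}^{k_\nu}.
\end{equation}
So the left side of \eqref{eq:tune} is smaller than the right side at $t_\nu=-r_j/2$. It is larger at $t_\nu=-r_j$, and a solution exists. In all cases $Z_\nu$ and $1/Z_\nu$ are $O(1)$, so $g_\nu$ has Lipschitz constant $O(1)$ on $[-1,2]$.

In the next lemma, $w_j$ stands for the integral of $v$ over $J_j$.

\begin{lemma}\label{lem:linear}
Suppose that $w_0=-2h^7X+O(h^{11})$, that $w_j=O(h^{11})$ for $1\le j\le2N$, and that
\begin{equation}\label{eq:auxlin}
\sum_{j=1}^{2N}\abs{\bar\sigma_j}^kw_j=O(h^{12}),\quad k\in\cK .
\end{equation}
Put $y_j=w_j/(h^{11}W_j)$ for $1\le j\le N$. For every row $\nu$, the number $h^{-11}\sum_{j=0}^{2N}g_\nu(\bar\sigma_j)w_j$ differs from the left side of the row by at most $\tau\norm{\vy}_\infty/(100B^2)+o(1)$.
\end{lemma}

\begin{proof}
Replacing $\bar\sigma_j$ by $\sigma_j$ costs $o(1)$. Consider first a row \eqref{eq:rowform}. Its kernel vanishes at $\sigma_0$ and at $\sigma_l$ for $l>j$. The coefficient of $y_l$ is $W_lg_\nu(\sigma_l)$. It equals $e_\nu$ for $l=j$ and, in a two-variable row, $e_\nu c_\nu$ for $l=i$. For $l<j$, one has $r_l/2\le t_\nu+r_l\le r_l$. By Lemma \ref{lem:exp} and \eqref{eq:dom}, every other coefficient is at most $2B\,32^p\rho$ in modulus.

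Consider next a tie row, with $k=k_\nu$. The term $j=0$ contributes $-e_\nu X+o(1)$. In the other terms, $t_\nu=o(1)$ may be replaced by $0$.

The matrix
\begin{equation}\label{eq:vander}
(r_j^i)_{i\in\cK,\ N<j\le2N}
\end{equation}
has an inverse of norm $O(1)$. Indeed, its determinant is, up to sign, the Vandermonde determinant of the $r_j$ times a Schur polynomial, and the latter has nonnegative integer coefficients. So there is a polynomial $\chi(r)=r^k-\sum_{i\in\cK}\chi_ir^i$ vanishing at $r_{N+1},\dots,r_{2N}$.

Fix $i\in\cK$ and apply $r\frac{\dd}{\dd r}-i'$ to $\chi$ for all $i'\in\cK\setminus\{i\}$. By Rolle's theorem, the resulting binomial has a zero in $[r_{2N},r_{N+1}]$. Since $k>i$, this gives $\abs{\chi_i}\le p^Nr_{N+1}^{k-i}$. Hence
\[
\abs{\chi(r_l)/r_l^k-1}\le16Np^N\rho,\quad l\le N .
\]
By \eqref{eq:auxlin}, the terms $j\ge1$ contribute
\[
e_\nu\sum_{l=1}^N\frac{\chi(r_l)W_l}{r_1^k}\,y_l+o(1).
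\]
The coefficient of $y_1$ in this sum is within $16Np^N\rho$ of $1$. The others are at most $2\cdot16^p\rho$ in modulus, by Lemma \ref{lem:exp} and \eqref{eq:dom}. In both cases, \eqref{eq:rho} gives the stated bound.
\end{proof}

\subsection{Boundary States and Constraints}\label{sub:data}

The reference trajectory $\bar\vx$ on $[-1,2]$ is obtained by integrating $\bar u$, with one free constant at each level. Choose the first $p-1=K+2$ constants in increasing order so that, for every marker,
\begin{equation}\label{eq:touch}
e_\nu\bar x_{k_\nu-1}\le-11,\quad\bar x_{k_\nu}(t_\nu)=0,\quad e_\nu\bar x_{k_\nu+1}\ge11,
\end{equation}
and so that
\begin{equation}\label{eq:clockdef}
\bar x_{K+1}\ge1/h,\qquad\bar x_{K+2}(-1)=0 .
\end{equation}
The inequalities are required on all of $[-1,2]$. The exponents are distinct and congruent modulo $4$, so each level receives at most one requirement. At the other levels, take the value $0$ at $t=0$.

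If $\abs{\bar x_{k-1}}\le A$, the value $\pm(2A+11)$ at $t=0$ meets an inequality in \eqref{eq:touch}, and in every case $\abs{\bar x_k}\le4A+11$. Thus $\bar x_k=O(1)$ for $k\le K$, and similarly $\bar x_{K+1},\bar x_{K+2}=O(1/h)$. The fast state $x_{K+2}$ will act as a clock.

The remaining constants are chosen so that a change of the terminal time can be compensated on the intervals $I_l$, where $\psi$ is very small. Consider the identity
\begin{equation}\label{eq:flat}
\langle q',\bar\vx(1)\rangle_1-q(1)=\sum_{l=1}^p\mu_lq(z_l)-q(0).
\end{equation}
For $q\in\Pi_{p-1}$, it involves only the levels already chosen. It determines $\mu_l=O(1/h)$, with $\sum_l\mu_l=0$. For $p\le k\le n-1$, define $\bar x_k(1)$ by imposing \eqref{eq:flat} for $q=(s-1)^k$, and put $\bar x_n(1)=0$. Then \eqref{eq:flat} holds on $\Pi_{n-1}$, and $\bar\vx=O(1/h)$.

The \emph{ideal problem} has boundary states
\begin{equation}
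\vx_0=\bar\vx(-1),\qquad\vxf=\bar\vx(1)+\gamma\ve_n ,
\end{equation}
where $\ve_n$ is the last unit vector. The pairing $\langle q,\ve_n\rangle_t$ does not depend on $t$ and vanishes on $\Pi_{n-2}$. Since $\deg\psi^+=n-1$, the number $\gamma=O(h^{14})$ can be defined by
\begin{equation}
\langle\psi^+,\gamma\ve_n\rangle=-h^{14}(\ell_0+\tau/4).
\end{equation}
The bounds are
\begin{equation}\label{eq:bounds}
\begin{gathered}
M_0=1,\qquad M_{K+2}=\bar x_{K+2}(1)+20,\\
M_{k_\nu+1}=e_\nu\bar x_{k_\nu+1}(t_\nu)+Z_\nu D_\nu/k_\nu!\,.
\end{gathered}
\end{equation}
Every other $M_k$ is a number of size $O(1/h)$ that is at least $20+\max_{[-1,2]}\abs{\bar x_k}$. By \eqref{eq:touch} and \eqref{eq:clockdef}, both boundary states lie in the box with a margin of at least $1$. By \eqref{eq:diff}, the constraint $e_\nu x_{k_\nu+1}(t_\nu)\le M_{k_\nu+1}$ is exactly \eqref{eq:marker}.

The times $\sigma_j$, $\bar\sigma_j$, and $t_\nu$ can be found by bisection or root extraction. The data follow from them by integrating piecewise polynomials and solving a rational Vandermonde system. These steps amplify errors by at most $2^{\poly(\abs\Gamma)}$. Therefore a rational problem $\problem_\Gamma$, with every datum within $h^{17}$ of its ideal value, can be computed in time polynomial in $\abs\Gamma$.

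\subsection{NP-Hardness and Blocked Intervals}\label{sub:results}

\begin{theorem}\label{thm:encode}
Let $\problem'$ be any problem whose data are within $h^{17}$ of those of $\problem_\Gamma$.
\begin{enumerate}
\item If $X$ is a solution of $\Gamma$, then $2+2h^7X\in\cT(\problem')$. This duration is attained by a piecewise affine control with $O(n)$ pieces, the constant being absolute.
\item If $2+2h^7X\in\cT(\problem')$ for a real number $X$, then $X$ is within $1/3$ of a solution of $\Gamma$.
\end{enumerate}
\end{theorem}

The proof is given in the Appendix.

\begin{theorem}\label{thm:hard}
The following hold for problem \eqref{eq:problem} with rational data and with the order as part of the input.
\begin{enumerate}
\item\label{it:feas} Deciding feasibility is NP-hard. More precisely, from a 3-CNF formula one can compute in polynomial time $\vx_0,\vxf,\vM$ and a rational $\varepsilon\in(0,1)$ as follows. If the formula is satisfiable, $\problem(\vx_0,\vxf;(1-\varepsilon)\vM)$ is feasible. Otherwise, $\problem(\vx_0,\vxf;(1+\varepsilon)\vM)$ is infeasible.
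\item Deciding whether $\tf^*\le\bar T$ for a given rational $\bar T$ is NP-hard, even if a feasible duration is supplied.
\item For every $d\ge1$, some problem of order at most a constant times $d$ has a set of feasible durations with at least $2^d$ connected components.
\end{enumerate}
\end{theorem}

\begin{proof}
Truth assignments are encoded by residues, following Stockmeyer and Meyer \cite{stockmeyer}. Attach the first odd primes to the Boolean variables, and let $Q$ be their product. An integer makes a variable true if the prime of that variable divides it. Every assignment arises from some integer in $[1,Q]$.

For each clause, let $a$ be the product of its primes, and let $S$ consist of the integers in $[0,a]$ that satisfy it. This set is nonempty and invariant under $s\mapsto a-s$. Since $a$ is odd, it has at least two elements. For clauses of bounded length, the resulting system $\Gamma$ has polynomial size, and it has a solution exactly when the formula is satisfiable. Theorem \ref{thm:encode} gives the first claim with $\varepsilon=h^{17}/\max_kM_k$.

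For the second claim, one may assume that the all-true assignment does not satisfy the formula. Replace each clause by its disjunctions with each single variable. The satisfying assignments are then the old ones and the all-true assignment, which is encoded only by $X=Q$. So $2+2h^7Q$ is feasible, and $\tf^*\le2+2h^7(Q-\frac12)$ exactly when the original formula is satisfiable.

For the third claim, take $Q=2^d$ and the single pair $a=1$, $S=\{0,1\}$. The number of rows is linear in $d$, and by \eqref{eq:order} so is $n$. By Theorem \ref{thm:encode}, $2+2h^7X$ is feasible for $X=1,\dots,2^d$ and infeasible for all $X\in\frac12+\Z$.
\end{proof}

\section{Load-Search Method}\label{sec:method}

An approximate planner faces two difficulties. Trajectories may switch exponentially or infinitely often. In addition, the feasible durations may be confined to an exponentially short interval, which a grid would miss. Section \ref{sub:fixed} removes the first difficulty, and Section \ref{sub:convex} removes the second.

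The notation of this section is independent of Section \ref{sec:hard}. All constants in $O(\cdot)$ are now absolute, and $\delta>0$ is a rational number below a small absolute constant.

A trajectory is identified with its position $y=x_n$, a function with bounded $n$-th derivative. It is a \emph{connection} of duration $T$ if it has the states $\vx_0$ and $\vxf$ at times $0$ and $T$, whether or not it respects the bounds.

\begin{definition}
The \textbf{load} of $y$ on an interval is
\[
\norm y=\max_{0\le j\le n}\,\operatorname{ess\,sup}\abs{y^{(j)}}/M_{n-j}.
\]
For $T>0$, $\Lambda(T)$ is the infimum of the loads of all connections of duration $T$.
\end{definition}

The value $\Lambda(T)$ is finite, and it is at most $1$ on $\cT(\problem)$. Markov's inequality \cite{borwein} will be used repeatedly: on an interval of length $W$, differentiation has norm at most $2d^2/W$ on $\Pi_d$ in the maximum norm.

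\subsection{Blending of Trajectories}

On an interval of length $W$, let $\chi$ rise from $0$ to $1$ as the distribution function of a sum of $n$ independent variables uniform on $[0,W/n]$. This classical cutoff \cite{hormander} has $n$ polynomial pieces of degree $n$, and $\abs{\chi^{(i)}}\le(2n/W)^i$ for $i\le n$. The \emph{blend} $(1-\chi)f_0+\chi f_1$ has the state of $f_0$ at the left end and the state of $f_1$ at the right end.

\begin{lemma}\label{lem:blend}
Suppose that $\norm{f_0},\norm{f_1}\le A$, that $n^2H\le\delta W$, and that
\[
\abs{(f_1-f_0)^{(j-i)}}\le4AH^iM_{n-j},\quad1\le i\le j\le n .
\]
Then the blend has load at most $(1+O(\delta))A$.
\end{lemma}

\begin{proof}
In Leibniz's formula for the $j$-th derivative, the terms without derivatives of $\chi$ form a convex combination bounded by $AM_{n-j}$. The other terms sum to at most
\[
4AM_{n-j}\left((1+2nH/W)^j-1\right)\le4AM_{n-j}(e^{2\delta}-1).\qedhere
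\]
\end{proof}

\subsection{Planning for a Fixed Duration}\label{sub:fixed}

\begin{lemma}\label{lem:fixed}
For rational $T>0$, one can compute a piecewise polynomial connection $\hat y$ of duration $T$ and a rational $\hat\Lambda(T)$ with
\[
\norm{\hat y}\le\hat\Lambda(T)\le(1+O(\delta))\Lambda(T),
\]
in time polynomial in $L$, $1/\delta$, and the bit length of $T$.
\end{lemma}

\begin{proof}
It is first shown that any connection $y$ can be replaced, at almost the same load, by one in a known space of polynomial dimension.

\emph{Step 1: a nearly positive spline operator.} Let $\mathsf B$ be the centered cardinal B-spline of degree $n$. Two standard facts are used \cite{schoenberg,deboor}. First, $\sum_lq(l)\mathsf B(t-l)=(\mathsf B*q)(t)$ for $q\in\Pi_n$. Second, for $j\le n$, the $j$-th derivative of $\sum_lc_l\mathsf B(t-l)$ is a convex combination of $j$-th differences of the coefficients with $\abs{l-t}\le n$.

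Put $R=\lceil n^3/\delta\rceil$, and give $\Pi_n$ the maximum norm on $[-R,R]$. By Markov's inequality and Taylor's formula, $\mathcal Bq=\mathsf B*q$ differs from the identity by at most $e^{n^3/R}-1=O(\delta)$ in operator norm. Also, the maximum of $\abs q$ at the integers of $[-R,R]$ is at least $1-\delta$ times its norm. The Hahn--Banach theorem gives weights $d_i$, $\abs i\le R$, with
\[
\sum_id_iq(i)=(\mathcal B^{-1}q)(0),\qquad\sum_i\abs{d_i}\le1+O(\delta).
\]

For a step $\Delta>0$, define
\[
S_\Delta y(t)=\sum_l\sum_id_i\,y((l+i)\Delta)\,\mathsf B(t/\Delta-l).
\]
This operator reproduces $\Pi_n$, because $\mathcal B$ commutes with translations. It uses $y$ only within distance $H=(R+n)\Delta$ of $t$. By the second fact, $\abs{(S_\Delta y)^{(j)}(t)}$ is at most $1+O(\delta)$ times the supremum of $\abs{y^{(j)}}$ there. Applying this bound, with $j-i$ in place of $j$, to $y$ minus its Taylor polynomial of degree $j-1$ at $t$ gives
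\begin{equation}\label{eq:approx}
\abs{(S_\Delta y-y)^{(j-i)}}\le2H^iM_{n-j}\norm y,\quad1\le i\le j\le n .
\end{equation}

\emph{Step 2: the ends.} For an integer $V\ge3$, set the control to zero on the two end intervals of length $2^{1-V}T$. Restore its moments of orders $0,\dots,n-1$ by adding an element of $\Pi_{n-1}$ on $[T/4,3T/4]$. By \eqref{eq:pairing}, the result is again a connection.

After rescaling to $T=1$, the moment matrix is rational and depends only on $n$, and its inverse has norm at most $2^{\poly(n)}$. So the load grows by a factor at most
\[
1+2^{\poly(n)-V}\max_{0\le k\le n}T^kM_0/M_k .
\]
A polynomially large $V$ makes this at most $1+\delta$. Call the new connection $y$ again. On the end intervals, it equals the polynomials in $\Pi_{n-1}$ determined by $\vx_0$ and $\vxf$.

\emph{Step 3: a graded mesh.} Take the nodes $2^{-i}T$ and $T-2^{-i}T$, $1\le i\le V$. Attach the two end polynomials to the outermost nodes. To any other node, at distance $D$ from $\{0,T\}$, attach $S_\Delta y$ with $\Delta$ chosen so that $H=\delta D/(4n^2)$. The two adjacent intervals have length at least $D/2$ and are at distance at least $D/2$ from $\{0,T\}$.

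Blend the attached functions between consecutive nodes, and use the end polynomials beyond the outermost nodes. By \eqref{eq:approx} and Lemma \ref{lem:blend}, this is a connection with load at most $(1+O(\delta))\norm y$. It is piecewise polynomial of degree at most $2n$. Its mesh is rational, has $O(Vn^2R/\delta)$ cells, and does not depend on $y$.

\emph{Step 4: a linear program.} Minimize $A$ over all $C^{n-1}$ piecewise polynomials of degree at most $2n$ on this mesh that meet the boundary states, subject to $\abs{y^{(j)}}\le AM_{n-j}$, $0\le j\le n$, at $\lceil8n^2/\delta\rceil+1$ equally spaced points of each closed cell. This linear program has polynomial size and is solvable in polynomial time \cite{schrijver}. By Steps 1--3, its value is at most $(1+O(\delta))\Lambda(T)$. By Markov's inequality, its solution has load at most $\hat\Lambda(T)\triangleq(1+\delta)A$.
\end{proof}

\subsection{Near-Convexity in the Duration}\label{sub:convex}

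By Theorem \ref{thm:hard}, a sublevel set of $\Lambda$ can have exponentially many components. Nevertheless, $\Lambda$ is convex up to a factor close to $1$ on intervals whose relative length is inverse polynomial and independent of the boundary states and the bounds.

\begin{lemma}\label{lem:convex}
Let $\gamma=\delta^2/(6n^4)$ and $0<T_0<T_1\le(1+\gamma)T_0$. For $0\le\lambda\le1$ and $T_\lambda=(1-\lambda)T_0+\lambda T_1$,
\[
\Lambda(T_\lambda)\le(1+O(\delta))\left[(1-\lambda)\Lambda(T_0)+\lambda\Lambda(T_1)\right].
\]
\end{lemma}

\begin{proof}
Put $\theta=T_1-T_0$, $H=n^2\theta/\delta$, and
\[
\beta(z)=\frac{e^{\lambda z}-1}{e^z-1}=\lambda+\sum_{i\ge1}\beta_iz^i .
\]
On $\abs z=1$, one has $\abs{e^z-1}\ge3-e$ and
\[
\abs{e^{\lambda z}-1-\lambda(e^z-1)}\le\sum_{k\ge2}\frac{\lambda-\lambda^k}{k!}\le\lambda(1-\lambda).
\]
Cauchy's estimate gives $\abs{\beta_i}\le4\lambda(1-\lambda)$.

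Let $z$ now denote the operator $-\theta\frac{\dd}{\dd t}$ on $\Pi_n$. In the maximum norm on $[-H,0]$, its norm is at most $2\delta$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\kappa$ on $[0,H]$, of total variation $O(\delta)\lambda(1-\lambda)$, such that for $q\in\Pi_n$
\begin{equation}\label{eq:kappa}
\int q(t\mp s)\,\dd\kappa(s)=\big((\beta(\pm z)-\lambda)q\big)(t).
\end{equation}
Here the upper sign at $t=0$ defines $\kappa$, and the other cases follow by translation and reflection.

Let $y_0,y_1$ be connections of durations $T_0,T_1$, and put $A=(1-\lambda)\norm{y_0}+\lambda\norm{y_1}$. The shifted functions $\tilde y_0(t)=y_0(t-\lambda\theta)$ and $\tilde y_1(t)=y_1(t+(1-\lambda)\theta)$ both end at $T_\lambda$. Since the boundary states agree, $y_1-y_0$ can be extended by zero to $t<0$, and $\tilde y_1-\tilde y_0$ to $t>T_\lambda$, without increasing their loads. Define
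\begin{align*}
f_0&=(1-\lambda)y_0+\lambda y_1+\int(y_1-y_0)(\cdot-s)\,\dd\kappa(s),\\
f_1&=(1-\lambda)\tilde y_0+\lambda\tilde y_1+\int(\tilde y_1-\tilde y_0)(\cdot+s)\,\dd\kappa(s)
\end{align*}
on $[0,2T_0/3]$ and $[T_0/3,T_\lambda]$, respectively. Then $f_0$ starts at $\vx_0$ and $f_1$ ends at $\vxf$. Both loads are at most $(1+O(\delta))A$, because $\lambda(1-\lambda)(\norm{y_0}+\norm{y_1})\le A$.

On $[T_0/3,2T_0/3]$, one has $f_1-f_0=P_0y_0+P_1y_1$. Here $P_0$ and $P_1$ are convolutions with measures on $[-2H,2H]$ of total variations at most $4(1-\lambda)$ and $4\lambda$. Since $\beta(-z)=e^{(1-\lambda)z}\beta(z)$, \eqref{eq:kappa} shows that on $\Pi_n$
\begin{align*}
P_0&=e^{\lambda z}(1-\beta(-z))-(1-\beta(z))=0,\\
P_1&=e^{(\lambda-1)z}\beta(-z)-\beta(z)=0 .
\end{align*}
Subtracting Taylor polynomials therefore gives
\[
\abs{(f_1-f_0)^{(j-i)}}\le4A(2H)^iM_{n-j},\quad1\le i\le j\le n .
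\]
As $2n^2H\le\delta T_0/3$, Lemma \ref{lem:blend} joins $f_0$ to $f_1$ into a connection of duration $T_\lambda$ and load at most $(1+O(\delta))A$. Taking infima over $y_0,y_1$ completes the proof.
\end{proof}

\subsection{Search for the Duration}

Algorithm \ref{alg:search} scans short intervals of durations in increasing order and approximately minimizes the load on each.

\begin{algorithm}[!t]
\caption{Load-search method.}\label{alg:search}
\begin{algorithmic}
\REQUIRE $\vx_0$, $\vxf$, $\vM$, and a rational $\varepsilon\in(0,1)$.
\STATE If $\vx_0=\vxf$, \textbf{return} the trajectory of duration $0$.
\STATE $\delta\leftarrow c/\lceil1/\varepsilon\rceil$, with a small absolute constant $c$.
\STATE $\gamma\leftarrow\delta^2/(6n^4)$, \ $H_*\leftarrow\max_kM_k/M_{k-1}$.
\STATE $T_{\min}\leftarrow\max_k\abs{x_{\mathrm fk}-x_{0k}}/M_{k-1}$.
\STATE $T_{\max}\leftarrow\max\{T_{\min},n^2H_*/\delta\}$.
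\FOR{$T=(1+\gamma)^iT_{\min}\le T_{\max}$, $i=0,1,\dots$}
\STATE $I\leftarrow[T,(1+\gamma)T]$.
\STATE Take the least $J\ge1$ with $2^{1-J}\hat\Lambda\le\delta$ at both ends of $I$.
\FOR{$J+1$ rounds}
\STATE Let $T'$ minimize $\hat\Lambda$ over $\lceil4/\delta\rceil+1$ equally spaced points of $I$, including its ends.
\STATE If $\hat\Lambda(T')\le1+\varepsilon$, \textbf{return} the connection found for $T'$.
\STATE $I\leftarrow I\cap[T'-\abs I/4,\,T'+\abs I/4]$.
\ENDFOR
\ENDFOR
\STATE \textbf{return} ``infeasible''.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:scheme}
Consider problem \eqref{eq:problem} with rational data and finite bounds, and a rational $\varepsilon\in(0,1)$. Algorithm \ref{alg:search} runs in time polynomial in the input length and $1/\varepsilon$. It either correctly reports that $\problem$ is infeasible or returns a piecewise polynomial trajectory from $\vx_0$ to $\vxf$ that respects the bounds $(1+\varepsilon)\vM$. If $\problem$ is feasible, the returned duration is at most $(1+\varepsilon)\tf^*$. The same holds for any finite family of such problems that must share one duration.

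Unless $\mathrm P=\mathrm{NP}$, no algorithm with this guarantee runs in time polynomial in the input length and $\log(1/\varepsilon)$.
\end{theorem}

\begin{proof}
There are $O(1+\gamma^{-1}\log(T_{\max}/T_{\min}))$ outer iterations. Each $J$ is polynomially bounded, since $\hat\Lambda$ is computed in polynomial time. All durations have polynomial bit length. So the running time is polynomial, and any returned trajectory has load at most $1+\varepsilon$.

Let $\vx_0\ne\vxf$, and let $y$ be feasible with duration $\tf$. The bounds on the derivatives give $\tf\ge T_{\min}$. Put $T^\circ=\min\{\tf,T_{\max}\}$. Then $\Lambda(T^\circ)\le1+O(\delta)$. This is clear if $\tf\le T_{\max}$. Otherwise, blend $y(t)$ with $y(t+\tf-T_{\max})$ on $[0,T_{\max}]$. Lemma \ref{lem:blend} applies because $M_{n-j+i}\le H_*^iM_{n-j}$.

Suppose the algorithm reaches an outer interval $I_0$ containing $T^\circ$. It suffices to show that some round on $I_0$ finds a value $\hat\Lambda\le1+O(\delta)$.

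Assume first that $T^\circ$ is removed from $I$ in some round, so that $\abs{T^\circ-T'}>\abs I/4$. Let $T''$ be the grid point between $T^\circ$ and $T'$ that is nearest to $T^\circ$. Then $T''=(1-\lambda)T^\circ+\lambda T'$ with $\lambda\le\delta$. By Lemmas \ref{lem:fixed} and \ref{lem:convex},
\[
\hat\Lambda(T')\le\hat\Lambda(T'')\le(1+O(\delta))\big(\Lambda(T^\circ)+\delta\hat\Lambda(T')\big).
\]
Hence $\hat\Lambda(T')\le1+O(\delta)$.

Otherwise, $T^\circ\in I$ in the last round, where $\abs I\le2^{-J}\abs{I_0}$. Let $T_e$ be the end of $I_0$ farther from $T^\circ$. The end of $I$ on that side is $(1-\lambda)T^\circ+\lambda T_e$ with $\lambda\le2^{1-J}$. By the same lemmas and the choice of $J$, $\hat\Lambda\le1+O(\delta)$ there.

For small $c$, the algorithm therefore returns a duration at most $(1+\gamma)T^\circ\le(1+\varepsilon)\tf$. This holds for every feasible $\tf$.

For several axes, take $n$, $H_*$, $T_{\min}$, $\Lambda$, and $\hat\Lambda$ to be maxima over the axes. The inequalities of Lemmas \ref{lem:fixed} and \ref{lem:convex} pass to maxima, so the proof is unchanged.

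Finally, apply any algorithm with this guarantee to the instances of Theorem \ref{thm:hard}-\ref{it:feas}. It returns a trajectory exactly when the formula is satisfiable, and $\log(1/\varepsilon)$ is polynomial in the size of the formula. This proves the last claim.
\end{proof}

\section{Discussion}

Theorem \ref{thm:hard} limits what a classification of switching laws can deliver. Whatever form such a classification takes, it cannot give a complete planner that is polynomial in the order and the input length, unless $\mathrm P=\mathrm{NP}$. Moreover, a synchronization method that lists all blocked intervals needs exponential time in the worst case, without any complexity assumption.

The mechanism depends on moving boundary states. If either state is at rest, a trajectory can wait there, so the feasible durations form a half-line or the empty set. It also depends on growing order and exponentially small margins, and Theorem \ref{thm:scheme} shows that inverse polynomial margins would not suffice. No hardness is claimed for a fixed order or for a terminal state at rest, and membership of the exact problem in NP is not claimed.

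If the bounds must not be exceeded, Algorithm \ref{alg:search} can be run with $\vM/(1+\varepsilon)$. Whenever the tightened problem is feasible, the output respects $\vM$ and is within a factor $1+\varepsilon$ of the optimal time of the tightened problem. This is a safety-margin guarantee of the kind introduced in \cite{donald}. The output control is piecewise polynomial and need not be bang-singular-bang. The exponents in the running time have not been optimized, and no numerical performance is claimed.

\section{Conclusion}

This paper has studied time-optimal control for chains of integrators with full state constraints and arbitrary boundary states, with the order as part of the input. Tangent markers and a free terminal time suffice to encode satisfiability. As a result, exact feasibility is NP-hard, and exponentially many blocked intervals can occur. When finite bounds are relaxed by a factor $1+\varepsilon$, the load-search method plans nearly time-optimal trajectories with exact boundary states in time polynomial in the order, the input length, and $1/\varepsilon$. A polylogarithmic dependence on $1/\varepsilon$ is impossible unless $\mathrm P=\mathrm{NP}$.

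\onecolumn
\appendix[Proof of Theorem \ref{thm:encode}]

The notation and conventions are those of Section \ref{sec:hard}. Dividing all data of $\problem'$ by its input bound does not change the feasible durations. Since the ideal data are $O(1/h)$, it may be assumed that $M_0=1$ and that all other data are within $O(h^{16})$ of their ideal values.

Let $\abs u\le1$ be a control on $[-1,1+\theta]$, let $\vx$ be its trajectory from the initial state of $\problem'$, and put $v=u-\bar u$. Integrals without limits are over $[-1,1+\theta]$. By \eqref{eq:diff},
\begin{equation}\label{eq:ten}
\abs{x_k(t)-\bar x_k(t)}\le2\cdot3^k/k!+O(h^{16})\le10,\qquad t\le\min\{2,1+\theta\}.
\end{equation}

The terminal condition is rewritten first. Let $\abs\theta\le1/4$, so that $\bar u=1$ between $1$ and $1+\theta$. For the ideal data, \eqref{eq:pairing} shows that $\vx(1+\theta)=\vxf$ exactly when, for all $q\in\Pi_{n-1}$,
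\[
\int qv=\langle q,\bar\vx(1)\rangle_{1+\theta}-\langle q,\bar\vx(1)\rangle_1-\int_1^{1+\theta}q+\langle q,\gamma\ve_n\rangle .
\]
The $\theta$-derivative of the right side is the left side of \eqref{eq:flat} for $q(\cdot+\theta)$. So the terminal condition of $\problem'$ is equivalent to
\begin{equation}\label{eq:terminal}
\int qv=\int_0^\theta\Big[\sum_{l=1}^p\mu_lq(z_l+s)-q(s)\Big]\dd s+\langle q,\gamma\ve_n\rangle+O(h^{16}),\qquad q\in\Pi_{n-1},
\end{equation}
where the last term is a linear functional of $q$ determined by the data and $\theta$. The polynomials $\pi$ and $\psi^+$ have double zeros at the $z_l$, and $\sum_l\mu_l=0$. For $\theta=O(h)$, the cases $q=1,\pi,\psi^+$ therefore give
\begin{align}
\int v&=-\theta+O(h^{16}),\label{eq:q1}\\
\int\pi v&=-\theta+O(\theta^2+h^{16}),\label{eq:qpi}\\
\int\psi^+v&=-\theta^2/2-h^{14}(\ell_0+\tau/4)+O(\abs\theta^3/h+h^{16}).\label{eq:qpsi}
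\end{align}

\subsection{Every Solution Gives a Feasible Duration}

Let $X$ be a solution, take $\vy$ from Lemma \ref{lem:qp}, and put $\theta=2h^7X$. Put $w_j=h^{11}W_jy_j$ for $1\le j\le N$. Using the inverse of \eqref{eq:vander}, choose $w_{N+1},\dots,w_{2N}=O(h^{11})$ so that
\begin{equation}\label{eq:auxzero}
\sum_{j=1}^{2N}\abs{\bar\sigma_j}^kw_j=0,\qquad k\in\cK .
\end{equation}

\emph{Step 1: the control.} Let $I_0=[\theta/2-h^8,\theta/2+h^8]$ and $I_*=[1/2,3/4]$. Since $X\ge1$, the interval $I_0$ lies in the positive half of $J_0$. Define a first approximation of $v$ as follows.
\begin{itemize}
\item For $1\le j\le2N$, move the switch $\bar\sigma_j$ by $\pm w_j/2$ so that $\int_{J_j}v=w_j$.
\item Put $v=-2$ on $[0,\theta/2-h^8)$ and $v=-1$ on $I_0$. Then $\int_{J_0}v=-\theta$, and $u=0$ on $I_0$.
\item For $1\le l\le p$, put $v=\mu_l\theta/(2h^5)=O(h)$ on $I_l$. Put $v=0$ elsewhere.
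\end{itemize}
Both sides of \eqref{eq:terminal} then equal $\theta\left[\sum_l\mu_lq(z_l)-q(0)\right]+O(h^{11})$.

To remove the residual, add a correction that is constant on $I_0$ and $I_*$ and affine on $I_1,\dots,I_p$. Parametrize it by its integrals over these intervals and by its first moments about $z_l$ on $I_l$. There are $2p+2=n$ parameters. Up to $O(h^5)$, their coefficients in $\int qv$ are
\[
q(0),\qquad4\int_{I_*}q,\qquad q(z_l),\qquad q'(z_l).
\]
These functionals are independent on $\Pi_{n-1}$. Indeed, a polynomial annihilated by the point functionals is a multiple of $\psi^+$, which is positive on $I_*$. Their matrix is rational, has polynomial bit length, and does not depend on $h$, so its inverse is $O(1)$. Hence \eqref{eq:terminal} can be satisfied exactly with parameters $O(h^{11})$.

\emph{Step 2: the input bound.} The correction is $O(h^3)$ on $I_0$ and $O(h)$ on each $I_l$, so $\abs u\le1$ there. On $I_*$, $\bar u=1$ and $v$ is a constant of size $O(h^{11})$. It remains to show that this constant is negative.

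By \eqref{eq:psi}, \eqref{eq:detune}, and \eqref{eq:auxzero}, the negative times contribute to $\int\psi^+v$ the amount
\[
\sum_{j=1}^{2N}\psi^+(\bar\sigma_j)w_j+O(h^{22})=\sum_{j=1}^{2N}\psi(\bar\sigma_j)w_j+O(h^{22})=h^{14}\sum_{j=1}^N\ell_jy_j+O(h^{22}).
\]
The interval $J_0$ contributes $-\theta^2/4+O(h^{15})$. Each of $I_1,\dots,I_p$ contributes $O(h^{15})$, since $\psi^+=O(h^{10})$ there. As $\theta^2/4=h^{14}X^2$, \eqref{eq:qpsi} gives
\[
\int_{I_*}\psi^+v=-h^{14}\left(F(\vy)+\tau/4\right)+O(h^{15})=-h^{14}\tau/4+O(h^{15})<0 .
\]
Thus $\abs u\le1$ everywhere. The number of pieces of $u$ is linear in $N+p$, and hence in $n$.

\emph{Step 3: the state bounds.} For the states without a marker, including the clock, the bounds follow from \eqref{eq:ten}, \eqref{eq:clockdef}, and $\theta=O(h^7)$.

For a marker $\nu$ with $k=k_\nu$, \eqref{eq:touch} and \eqref{eq:ten} give $e_\nu x_{k+1}\ge1$ and $e_\nu\ddot x_{k+1}\le-1$ throughout. Consequently,
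\begin{equation}\label{eq:peak}
\max_t\abs{x_{k+1}(t)}\le e_\nu x_{k+1}(t_\nu)+\tfrac12x_k(t_\nu)^2
=M_{k+1}-\frac{Z_\nu}{k!}\Big(D_\nu-\int g_\nu v\Big)+\tfrac12x_k(t_\nu)^2+O(h^{16}).
\end{equation}

For an auxiliary marker, $\int g_\nu v=O(h^{22})$ by \eqref{eq:auxzero}, and $x_k(0)=O(h^{11})$ by \eqref{eq:diff} and \eqref{eq:touch}. Since $D_\nu=h^{15}$, the right side of \eqref{eq:peak} is below $M_{k+1}$.

For a row marker, put $w_0=\int_{J_0}v=-\theta+O(h^{11})$. Then $\int g_\nu v=\sum_jg_\nu(\bar\sigma_j)w_j+O(h^{14})$. Lemma \ref{lem:linear} and $\norm\vy_\infty\le B$ give $D_\nu-\int g_\nu v\ge h^{11}\tau'/2$. Since $x_k(t_\nu)=O(h^7)$, the right side of \eqref{eq:peak} is again below $M_{k+1}$. This proves the first claim.

\subsection{Every Feasible Duration Is Close to a Solution}

Now let $u$ be any feasible control of $\problem'$, with duration $2+\theta$. Nothing is assumed about its switching structure.

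\emph{Step 1: the clock.} By \eqref{eq:clockdef} and \eqref{eq:ten}, a trajectory lasting until $t=2$ would have $x_{K+2}(2)\ge\bar x_{K+2}(1)+1/h-10>M_{K+2}$. So $\theta<1$. The terminal condition for $x_{K+2}$ and \eqref{eq:diff} then give
\begin{equation}\label{eq:clock}
\abs\theta/h\le\abs{\bar x_{K+2}(1+\theta)-\bar x_{K+2}(1)}\le C\int\abs v+O(h^{16}).
\end{equation}
In particular, $\theta=O(h)$. So \eqref{eq:q1}--\eqref{eq:qpsi} apply, and all marker inequalities \eqref{eq:marker} hold up to $O(h^{16})$.

\emph{Step 2: localization.} Put $E=\int\abs{\bar\psi v}$ and $w_j=\int_{J_j}v$. One has $\abs{\bar\psi(s)}\ge\abs{s-\bar\sigma_j}/C$ on $J_j$. Outside the $J_j$, both $\pi$ and every marker kernel are bounded in modulus by $C\abs{\bar\psi}$. For any of these functions $g$, therefore,
\begin{equation}\label{eq:local}
\int gv=\sum_{j=0}^{2N}g(\bar\sigma_j)w_j+O(E).
\end{equation}
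Splitting each $J_j$ at distance $\sqrt E$ from $\bar\sigma_j$, and using $\abs v\le2$ and $E=O(1)$, also gives
\begin{equation}\label{eq:mass}
\int_{-1}^0\abs v=O(\sqrt E).
\end{equation}

For $1\le j\le N$, the markers of the rows $\pm y_j\le B$ involve only $w_1,\dots,w_j$ in \eqref{eq:local}. Their coefficients of $w_j$ have opposite signs and modulus at least $1/C$. Induction on $j$ gives
\begin{equation}\label{eq:wfirst}
w_j=O(h^{11}+E),\qquad1\le j\le N .
\end{equation}

\emph{Step 3: the main identity.} Outside $I_1,\dots,I_p$, one has $\bar\psi v\le0$. On these intervals, the integral of $\abs{\bar\psi v}$ is $O(h^{15})$. By \eqref{eq:detune},
\[
\int\psi v=-E+h^3\sum_{j=1}^N\ell_jw_j/W_j+O(h^{15}).
\]
Combining this with \eqref{eq:psi} and \eqref{eq:qpsi} yields
\begin{equation}\label{eq:budget}
E+\sum_{k\in\cK}2\pi_{k-1}U_k=\frac{\theta^2}2+h^3\sum_{j=1}^N\frac{\ell_jw_j}{W_j}+h^{14}\Big(\ell_0+\frac\tau4\Big)+O\Big(\frac{\abs\theta^3}h+h^{15}\Big).
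\end{equation}
By \eqref{eq:U}, $U_k\ge-O(h^{15})$. By \eqref{eq:wfirst}, the second term on the right is $O(h^{14}+h^3E)$. Since $\theta=O(h)$, it follows that
\begin{equation}\label{eq:E}
E+\sum_{k\in\cK}\abs{U_k}=O(\theta^2+h^{14}).
\end{equation}

\emph{Step 4: the size of $\theta$.} At positive times, $v\le0$ outside $I_1,\dots,I_p$, and these intervals have total length $O(h^5)$. Hence \eqref{eq:q1}, \eqref{eq:mass}, and \eqref{eq:E} give $\int\abs v=O(\abs\theta+h^5)$. Substitution in \eqref{eq:clock} gives $\theta=O(h^6)$. So $E$ and all $U_k$ are $O(h^{12})$.

Applying \eqref{eq:local} to the auxiliary markers now proves \eqref{eq:auxlin}. Together with \eqref{eq:wfirst} and the inverse of \eqref{eq:vander}, this gives $w_j=O(h^{11})$ for $1\le j\le2N$.

The two tie markers have $g_\nu(0)=\pm h^4/2$, so they force $w_0=O(h^7)$. Finally, \eqref{eq:qpi} and \eqref{eq:local} for $g=\pi$ give
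\[
w_0=-\theta+O(h^{11}),\qquad\text{and hence}\qquad\theta=O(h^7).
\]

\emph{Step 5: the quadratic program.} Put $X=\theta/(2h^7)$ and $y_j=w_j/(h^{11}W_j)$. The hypotheses of Lemma \ref{lem:linear} hold. So no row is violated by more than
\[
\tau'+\tau\norm\vy_\infty/(100B^2)+o(1).
\]
The rows $\pm y_j\le B$ imply $\norm\vy_\infty\le2B$. Every violation is therefore at most $\tau/(10B)$. In particular, $\abs{X-y_1}\le\tau/(10B)$, and $X^2\le y_1^2+\tau/2$.

On $J_0$, one has $v\ge0$ to the left of $0$ and $v\le0$ to the right. So the integral of $\abs v$ over one half of $J_0$ is at least $\abs{w_0}$. On that half, $\abs v\le2$, and $\abs{\bar\psi(s)}=\abs s+O(s^2)$ increases with $\abs s$. Hence
\[
E\ge2\int_0^{\abs{w_0}/2}(s-Cs^2)\,\dd s=h^{14}X^2+O(h^{15}).
\]
Insert this into \eqref{eq:budget}, use $\theta^2/2=2h^{14}X^2$, and divide by $h^{14}$ to obtain
\[
X^2+\sum_{j=1}^N\ell_jy_j+\ell_0+\frac\tau4\ge-O(h).
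\]
Thus $F(\vy)\ge-\tau$. By Lemma \ref{lem:qp}, $y_1$ is within $1/4$ of a solution of $\Gamma$, and $X$ is within $1/3$ of it. This proves the second claim. \hfill$\square$

\end{document}
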